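# Transitions Between Sleep Patterns in the Two-Process Model: Period Adding Can Give Way to Period Incrementing and Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-process model of sleep regulation, a homeostatic pressure moves between two thresholds that oscillate with the circadian rhythm. Changes in the daily number of sleep episodes have been attributed to period adding, in which every intermediate average occurs. The theory behind this picture needs an order-preserving map, and the model does not always provide one.

Here we decide when period adding holds for closely spaced thresholds. We allow any smooth circadian waveform that gives one consolidated wake episode a day and no consolidated sleep, subject to a non-degeneracy condition. The outcome depends on one explicit number $\kappa$. If $\kappa<1$, the whole adding scheme occurs. If $\kappa>1$ and $N$ is large, the transition from $N$ to $N+1$ daily sleeps follows the scheme up to periods of order $\log N$ and then breaks into period incrementing cascades with coexisting stable patterns. The fraction of intermediate averages that occur tends to zero. For $\kappa>1$, a positive proportion of the transitions also contain open sets of parameters with chaotic dynamics. All of this happens for a sinusoidal rhythm.

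Finally, with no small parameter, we treat the values that Skeldon, Dijk and Derks fitted to a neuronal model of human sleep. We prove that monophasic sleep there ends in period incrementing with coexistence, a scenario whose occurrence they left open.

## 1 Background

Infants sleep several times a day, most adults sleep once, and other mammals show a wide range of patterns. The two-process model of Borbély, Daan and Beersma [1,2] produces such patterns from a sleep pressure and a pair of circadian thresholds. Skeldon, Dijk and Derks [3] showed that it coincides with the slow dynamics of the Phillips–Robinson (PR) mutual inhibition model [4] when the firing function is a hard switch. The distance between the thresholds then measures how strongly the wake-promoting neurons inhibit the sleep-promoting ones.

Using the representation of the model as a discontinuous map [5], they also traced changes in the number of daily sleeps to grazing bifurcations. Piecewise linear discontinuous maps suggest three scenarios for such a change [6]: period adding, period incrementing with coexisting attractors, and pure period incrementing. The Supplementary Material of [3] assigns the parameters fitted to the PR model to the first scenario and leaves open whether the other two occur.

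Later work has described how border collisions modify the Arnold tongues of the model [7] and has used Lyapunov exponents to chart these tongues [9]. Derks, Glendinning and Skeldon [8] showed how tangencies in threshold systems create gaps, square-root singularities and loss of injectivity. They point out that less is known about maps that are both discontinuous and non-injective. In neuronal models, computations show period adding [10] and, once REM sleep is included, departures from it [11].

The relevant theory of maps has two main cases. Increasing maps with a gap give period adding [12,13,14], and contractions with one increasing and one decreasing branch give period incrementing [14]. Square-root singularities are known to support incrementing cascades [15] and robust chaos [16]. Chaos also occurs in other threshold systems [17] and in hysteretic systems near a grazing periodic orbit [18,19]. These results do not say which behaviour the two-process model has, and to our knowledge neither incrementing nor chaos has been proved for it.

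Here we first take the thresholds close together, under a hypothesis (H) that gives one consolidated wake episode each day. We derive the day-to-day map and show that a single number $\kappa$ separates complete period adding (Theorem 1) from truncated adding with incrementing (Theorem 2) and chaos (Theorem 3). We then return to the fitted parameters of [3] and show that the adding scheme fails there too (Theorem 4). The proofs are in the appendices.

## 2 Sleep model

### 2.1 The two-process model

Time is measured in days unless stated otherwise. The homeostatic pressure $H\in(0,\mu)$ satisfies
$$
\chi_w\dot H=\mu-H\quad\text{during wake},\qquad \chi_s\dot H=-H\quad\text{during sleep}.
$$
Sleep begins when $H$ reaches the upper threshold $H^+$ and ends when it reaches the lower threshold $H^-$, where
$$
H^+(t)=H_0^++aC(t),\qquad H^-(t)=H^+(t)-\Delta .
$$
The circadian waveform $C$ is smooth and has period one. Touching a threshold counts as reaching it. In the correspondence of [3] with the PR switch model, $\chi_s=\chi_w=\chi$ and $\Delta=\nu_{vm}Q_S/\nu_{vh}$, so small $\Delta$ means weak inhibition.

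### 2.2 Sleep patterns

The *pattern* of a solution is the sequence $N_1,N_2,\dots$ of numbers of sleep onsets on successive days. Its *rate* is $\lim (N_1+\dots+N_k)/k$, when this limit exists. A pattern is *balanced* if its totals over any two runs of days of equal length differ by at most one.

Fractions are always in lowest terms. Two fractions $m/q<m'/q'$ are *neighbours* if $m'q-mq'=1$. Every fraction strictly between neighbours has denominator at least $q+q'$.

In *period adding*, the patterns of any two neighbouring rates are concatenated to give a new pattern between them. Thus $\{1\}$ and $\{2\}$ give $\{1,2\}$, then $\{1,1,2\}$ and $\{1,2,2\}$, and so on. This produces the balanced periodic pattern of every intermediate rational rate [14]. In *period incrementing with coexistence*, the only rates between $m/q$ and $m'/q'$ are
$$
\rho_n=\frac{m'+nm}{q'+nq},\qquad n=1,2,\dots, \tag{1}
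$$
and stable solutions with consecutive rates coexist. We also write $\rho_0=m'/q'$.

### 2.3 Closely spaced thresholds

At the upper threshold, and relative to it, the pressure rises during wake and falls during sleep with speeds
$$
v_w=\frac{\mu-H^+}{\chi_w}-\dot H^+,\qquad v_s=\frac{H^+}{\chi_s}+\dot H^+ .
$$
Until Section 4.3 we fix $H^+,\mu,\chi_s,\chi_w$, consider only sufficiently small $\Delta>0$, and assume:

> **(H)** $H^+<\mu$ and $v_s>0$ at all times, and $v_w$ has exactly two zeros a day, both simple.

Each day then consists of one long wake episode and a window of short sleeps. We put $t=0$ at the zero of $v_w$ with $\dot v_w<0$, where this window closes, and call $(k-1,k]$ day $k$. The wake trajectory that touches $H^+$ at $t=0$, if continued without switching, next meets $H^+$ at a time $1+t_*$ with $-1<t_*<0$. Define
$$
\kappa=\frac{\chi_w|\dot v_w(0)|}{v_s(0)},\qquad
\lambda=\frac{e^{-(1+t_*)/\chi_w}\,v_s(t_*)}{v_s(t_*)+v_w(t_*)},\qquad
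I=\int_{t_*}^0\frac{v_wv_s}{v_w+v_s}\,dt . \tag{2}
$$
Note that $0<\lambda<1$ and $I>0$.

As an example, take $C=\cos\omega(t-t_c)$ and $\chi_s=\chi_w=\chi$, and put $R=\sqrt{1+\omega^2\chi^2}$. Then (H) reads $a<\mu-H_0^+<aR<H_0^+$, and
$$
\kappa=\frac{\omega\chi}{\mu}\sqrt{a^2R^2-(\mu-H_0^+)^2}.
$$
For the values $\mu=21.35$, $H_0^+=15.5$, $a=2.9$ of [3], (H) holds for $6.7\le\chi\le20$ hrs. In this range $\kappa<1$ for $\chi\le11.4$ hrs and $\kappa>1$ for $\chi\ge11.5$ hrs.

## 3 Comparison of the two-process model and a contracted rotation

The map of [3,5] advances by one sleep episode. When there are many episodes it is more useful to advance by one day, recording by a coordinate $x\in[0,1)$ how early the last sleep of the day begins.

**Proposition 1.** *Assume (H) and $\kappa\neq1$. For small $\Delta$ there is a function $f$ on $[0,1]$, jointly continuous in $x$ and $\Delta$, such that after a transient every solution is described by the day map*
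$$
x_{k+1}=f(x_k)\bmod 1,\qquad N_{k+1}=\lfloor f(x_k)\rfloor .
$$
*Every orbit of this map comes from a solution. Moreover,*
$$
f(0)=\frac I\Delta+O(1),\qquad
f'(x)=\lambda\,(1+\theta_1)\left(1-(1+\theta_2)\frac{\varepsilon}{2\sqrt x}\right), \tag{3}
$$
*where $|\theta_1(x)|,|\theta_2(x)|\le\eta=O(\sqrt\Delta)$ and*
$$
\varepsilon=\sigma\sqrt\Delta,\qquad \sigma=\frac{\kappa-1}{\chi_w}\sqrt{\frac{2}{|\dot v_w(0)|}} .
$$
*At points where $f$ is an integer, (3) holds for the one-sided derivatives.*

This is proved in Appendix A. It says that
$$
f(x)\approx f(0)+\lambda\,(x-\varepsilon\sqrt x).
$$
To leading order the day map is a contracted rotation, the standard example of period adding [20]. However, the correction dominates next to the discontinuity. If $\kappa>1$, it reverses orientation on an interval of length about $\varepsilon^2/4$, which we call the *fold*.

The fold has a simple meaning. A subject with slightly more sleep pressure starts the last nap earlier, when the thresholds are rising more slowly, and so naps for longer. Within the fold, the extra sleep more than cancels the initial excess.

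## 4 Transitions between sleep patterns

We say that the model is *chaotic* if there is a finite union $X$ of non-degenerate intervals that the day map sends into itself, and on which some iterate has derivative at least $2$ in modulus wherever it is differentiable. Almost every orbit in $X$ then has a positive lower Lyapunov exponent, and $X$ contains no stable periodic orbit. In particular, the behaviour is not a transient.

### 4.1 Period adding and period incrementing

Without a fold, Proposition 1 brings the model within the classical theory.

**Theorem 1.** *Assume (H) and $\kappa<1$. For small $\Delta$, all solutions have eventually balanced patterns with a common rate, and the model is not chaotic. The rate is continuous in $\Delta$ and takes every sufficiently large real value. Every sufficiently large rational is the rate of a periodic solution for an open interval of $\Delta$.*

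With a fold, the outcome depends on the period. Patterns of period $q$ are decided on a scale $\lambda^q$ around the discontinuity. With about $N$ sleeps a day, the fold has length of order $1/N$. The two scales agree at the period
$$
D=\frac{\log N}{\log(1/\lambda)} .
$$

**Theorem 2.** *Assume (H) and $\kappa>1$. There is a constant $K$ such that the following hold for all sufficiently large integers $N$ and all fractions in $[N,N+1]$.*

*(a) If $q\le D-K$, there is an open interval of $\Delta$ for which all orbits of the day map converge to one stable periodic orbit. Its pattern is balanced and has rate $m/q$.*

*(b) Let $m/q<m'/q'$ be neighbours with $q\le D-K$ and $q+q'\ge D+K$. If, for some small $\Delta$, a solution has a rate strictly between them, then for that $\Delta$ every pattern is eventually periodic, and that rate is one of the numbers (1). For each $n\ge2$, stable periodic solutions with rates $\rho_n$ and $\rho_{n+1}$ coexist for an open interval of $\Delta$.*

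*(c) The rates in $[N,N+1]$ attained by any solution, for any small $\Delta$, lie in a set of Lebesgue measure $O(\log\log N/\log N)$.*

Thus every intermediate rate occurs when $\kappa<1$, whereas most are skipped when $\kappa>1$. Both theorems are proved in Appendix B.

### 4.2 Chaotic sleep

Theorem 2 leaves a band of periods close to $D$. In this band an orbit can return to the fold in such a way that the square root outweighs the contraction accumulated on the way.

**Theorem 3.** *Assume (H) and $\kappa>1$. For every $N$ in a set of integers of positive lower density, there is an open interval of $\Delta$ for which the model is chaotic, with $N-1$ or $N$ sleeps each day on the set $X$. The chaos persists under small changes of all the parameters $\mu,\chi_s,\chi_w,a,H_0^+,\Delta$.*

The proof is in Appendix C. By Section 2.3, the theorem applies to a sinusoid with equal time constants, and hence to the slow dynamics of the PR switch model.

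### 4.3 The end of monophasic sleep

We now drop the assumption that $\Delta$ is small and take the values fitted to the PR model in [3, Appendices B and C]. With time in hours, these are
$$
\mu=21.35,\quad H^+=15.5+2.9\cos\frac{\pi t}{12},\quad \Delta=1,\quad \chi_s=\chi_w=\chi . \tag{4}
$$

**Theorem 4.** *For the parameters (4) there is an $n_0$ such that the following hold for every $n\ge n_0$.*

*(a) For no $\chi\in[19,20]$ hrs does any solution have a rate strictly between $1+\frac1{n+1}$ and $1+\frac1n$.*

*(b) For an open interval of $\chi$ in $(19,20)$ hrs, two stable periodic solutions coexist. Both have one main sleep a day. One has a nap every $n$ days and the other has a nap every $n+1$ days.*

The proof is in Appendix D. The adding scheme would require, for example, a pattern whose naps are alternately $n$ and $n+1$ days apart, and part (a) excludes it. The short patterns computed in [3] are not affected.

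## 5 Discussion

Period adding describes the two-process model when the day map preserves order. For closely spaced thresholds satisfying (H), we have shown that order is preserved if $\kappa<1$ and lost if $\kappa>1$. The number $\kappa$ is computed at a single circadian phase, the one at which the last nap of the day ceases to be possible. For $\kappa>1$ the fold shrinks with $\Delta$, yet it removes most of the intermediate rates.

Theorem 2(a) suggests why the breakdown is easy to miss in simulations, since all the short patterns of the adding scheme are still present. The chaotic windows constructed here are also narrow, as they require $f(0)$ to be within $O(\Delta)$ of an integer.

Coexistence has a direct interpretation. At the parameters of Theorem 4(b), the long-term frequency of napping is not fixed by the physiology. It also depends on the past history of sleep.

Several questions remain. The constants $K$ and $n_0$ and the required size of $N$ have not been computed, and we do not claim chaos for the parameters (4). Hypothesis (H) excludes limits in which both sleep and wake are consolidated. We have not decided whether pure period incrementing occurs. Finally, the results apply to the PR model only through its hard-switch slow limit, and it would be interesting to know what replaces $\kappa$ for a sigmoidal firing function.

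## Appendix A. Derivation of the day map

In the appendices $c$ denotes a positive constant that may change from line to line, and $\asymp$ means that a ratio lies between two positive constants.

**Exact reduction.** Put $M=\mu-H^+(0)$ and define the *level*
$$
y=M-e^{t/\chi_w}(\mu-H).
$$
It is constant during wake and strictly decreasing during sleep. The level $U(t)$ of the upper threshold satisfies $U(0)=0$ and $\dot U=-e^{t/\chi_w}v_w$. If $t_0\in(-1,0)$ is the other zero of $v_w$, then $U$ decreases on $[t_0,0]$ and increases on $[-1,t_0]$ and $[0,1+t_0]$.

Moving the time origin forward by one day replaces $y$ by $Y+ry$, where $r=e^{-1/\chi_w}$ and $Y=(1-r)M=U(-1)$. Hence $t_*$ is the point of $(t_0,0)$ at which $U=Y$.

Every solution switches infinitely often, since $0<H^-<H^+<\mu$ for small $\Delta$. Because $v_s>0$, it satisfies $H\le H^+$ from its first sleep onset onwards. So $y\le0$ at the end of each day and $y\le Y$ during the next. Sleep onsets have $v_w\ge0$, and therefore occur in $[t_*,0]$, at the time when $U(t)=y$.

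Let $S(y)$ be the level at the end of a sleep that begins at level $y\in[0,Y]$. If $S(y)\ge0$, this sleep has ended before $t=0$, and another begins on the same day. If $S(y)<0$, the next sleep begins on the following day, at level $Y+rS(y)$.

**One sleep episode.** By the implicit function theorem, a sleep beginning at time $t$ has a duration that is smooth in $(t,\Delta)$ and equals $\Delta/v_s(t)+O(\Delta^2)$. During it, $\dot y=-e^{t/\chi_w}(v_w+v_s)+O(\Delta)$. Since $U=\frac12|\dot v_w(0)|t^2+O(t^3)$, the quantity $\xi=\sqrt{U(t)}$ is a smooth coordinate on $[t_*,0]$. Thus
$$
S(y)=y-\Delta\Phi(y),\qquad \Phi(y)=\varphi(\sqrt y,\Delta),\qquad
\varphi(\xi,0)=e^{t/\chi_w}\frac{v_w+v_s}{v_s},
$$
with $\varphi$ smooth and positive. At $t=0$ the last expression equals $1$ and has $t$-derivative $(1-\kappa)/\chi_w$. Hence $\varphi(0,0)=1$ and $\varphi_\xi(0,0)=\sigma$.

For a suitable $c$ we have $S<0$ on $[0,c\Delta]$ and $S'=1+O(\sqrt\Delta)$ on $[c\Delta,Y]$. So $S$ has a unique zero $\ell=\Delta(1+O(\sqrt\Delta))$, and
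$$
S'(\ell x)=1-\big(1+O(\sqrt\Delta)\big)\frac{\varepsilon}{2\sqrt x},\qquad 0<x\le1. \tag{5}
$$

Define $\Psi(y)=y/\ell$ on $[0,\ell)$ and $\Psi(y)=1+\Psi(S(y))$ on $[\ell,Y]$. This function is increasing and jointly continuous in $(y,\Delta)$. If the first sleep of a day begins at level $y$, then the day contains $1+\lfloor\Psi(y)\rfloor$ onsets, and the last has level $\ell x$ with $x=\Psi(y)\bmod1$. The day map is therefore given by
$$
f(x)=1+\Psi\big(Y+rS(\ell x)\big). \tag{6}
$$

**One day.** Let $y_0=Y+O(\Delta)$ and $y_{j+1}=S(y_j)$, stopping at $y_k\in[0,\ell)$. Then $y_j\ge c(k-j)\Delta$. For $j<k$,
$$
S'(y_j)=\frac{\Phi(y_{j+1})}{\Phi(y_j)}\Big(1+O\big(\Delta^2y_j^{-3/2}\big)\Big).
$$
If $y_{j+1}\ge y_j/2$, this is Taylor's theorem with $\Phi''=O(y^{-3/2})$. Otherwise $y_j\asymp\Delta$, and both $S'(y_j)$ and the ratio are $1+O(\sqrt\Delta)$.

The errors sum to $O(\sqrt\Delta\sum_i i^{-3/2})=O(\sqrt\Delta)$, and the ratios telescope. This gives
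$$
\ell\,\Psi'(y_0)=\frac{\Phi(y_k)}{\Phi(y_0)}\big(1+O(\sqrt\Delta)\big)=\frac{1+O(\sqrt\Delta)}{\varphi(\sqrt Y,0)} .
$$
Since $r/\varphi(\sqrt Y,0)=\lambda$, equations (5) and (6) give the formula for $f'$.

Finally, $\int_{y_{j+1}}^{y_j}dy/\Phi=\Delta\big(1+O(\sqrt{y_j}-\sqrt{y_{j+1}})\big)$. Summing over $j$,
$$
k\Delta=\int_0^Y\frac{dy}{\varphi(\sqrt y,0)}+O(\Delta)=I+O(\Delta).
$$
This gives $f(0)$ and completes the proof of Proposition 1. ∎

## Appendix B. Adding and incrementing

Define the lift $F(x+k)=f(x)+k$ for $x\in[0,1)$ and $k\in\mathbb Z$. Starting from $x\in[0,1)$, the next $j$ days contain $\lfloor F^j(x)\rfloor$ sleep onsets. By (3), $F$ jumps upwards by $1-\lambda+O(\sqrt\Delta)$ at each integer.

### B.1 Increasing maps and the proof of Theorem 1

Let $G$ be strictly increasing and continuous on $[0,1)$, strictly increasing on $\mathbb R$, and satisfy $G(x+1)=G(x)+1$, with a jump at the integers. Write
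$$
u_j=\lim_{x\uparrow0}G^j(x),\qquad w_j=G^j(0),
$$
so that $u_j<w_j$. We use the following standard facts [13,14].

- The rotation number $\rho(G)=\lim G^j(x)/j$ exists, is independent of $x$, and is the same for the left-continuous version of $G$.
- On such maps, $\rho(G)$ is continuous in the uniform topology.
- If $\rho(G)>k/j$ then $u_j>k$, and if $\rho(G)<k/j$ then $w_j<k$.

**Lemma 1.** *Let such a map $G$ depend continuously on $\Delta$, with $\rho(G)\to\infty$ as $\Delta\to0$. For every sufficiently large $m/q$ there is a $\Delta$ with $u_q+w_q=2m$. Near this $\Delta$, the intervals $[u_j,w_j]$, $1\le j<q$, contain no integer, and $u_q,w_q$ are continuous in $\Delta$.*

*Proof.* Take a closed interval of $\Delta$ along which $\rho(G)$ runs between the values $m/q\pm1/(2q^2)$ without leaving that range. The range contains no fraction with denominator less than $q$. So $[u_j,w_j]$ contains no integer for $j<q$, and $u_q,w_q$ are continuous. At one end $w_q<m$, and at the other $u_q>m$. The intermediate value theorem completes the proof. ∎

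*Proof of Theorem 1.* If $\kappa<1$ then $\varepsilon<0$, so $F$ is itself such a map. Its rotation number is continuous and equals $I/\Delta+O(1)$. Patterns are balanced because $F^j(0)\le F^j(x)<F^j(0)+1$ on $[0,1)$.

By Lemma 1, $u_q<m<w_q$ on an open interval of $\Delta$. There $F^q-m$ is an increasing map of $[w_q-m,\,1+u_q-m]$ into itself, so it has a fixed point.

Finally, the day map is injective. An expanding iterate would therefore increase the total length of $X$, which is impossible if $X$ is mapped into itself. ∎

### B.2 A criterion for incrementing

The next lemma adapts the usual argument for one increasing and one decreasing branch [14] to a decreasing branch of unbounded slope. It is used for both Theorem 2 and Theorem 4.

Let $A$ be strictly increasing and $1$-Lipschitz on $[-\delta,0]$, with $A(0)=\alpha>0$. Let $B:[0,\alpha]\to[-\delta,\alpha)$ be continuous and strictly decreasing. Both are piecewise $C^1$, except that $B'$ may be unbounded at $0$. Since $A(z)\ge z+\alpha$, there is a least $n(x)\ge0$ with $A^{n(x)}B(x)\ge0$. Define the return map
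$$
P(x)=A^{n(x)}B(x)\in[0,\alpha).
$$

**Lemma 2.** *Put $n=n(\alpha)$. Suppose that $n(0)\ge n-1$. If $n\ge1$, suppose also that $|P'(x)|\le\frac14\sqrt{\alpha/x}$ wherever $n(x)=n$.*

*(i) Along every orbit of $P$, the value of $n(x)$ is eventually constant.*

*(ii) Suppose further that $P(\alpha/2)=0$, and that $b_-\le\sqrt x\,|P'(x)|\le b_+$ on $(0,\alpha/2)$, where $b_+^2\le b_-\sqrt\alpha/16$. Then $P$ has two fixed points with $|P'|<1$, one with $n(x)=n-1$ and one with $n(x)=n$.*

*Proof.* The function $n(x)$ is non-decreasing. If it is constant, (i) is clear. Otherwise there is a $\zeta<\alpha$ with $P(\zeta)=0$, such that $n(x)=n-1$ on $[0,\zeta]$ and $n(x)=n$ on $(\zeta,\alpha]$. Then $P(\zeta+)=\alpha$, and for $x>\zeta$,
$$
\alpha-P(x)\le\tfrac12\sqrt\alpha\,(\sqrt\alpha-\sqrt\zeta)\le\tfrac12(\alpha-\zeta).
$$
An orbit that enters $(\zeta,\alpha]$ therefore stays there. This proves (i).

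In (ii) we have $\zeta=\alpha/2$. Then $P$ contracts $[3\alpha/4,\alpha]$ into itself, which gives one fixed point. Since $b_-\le b_+$, we have $b_+\le\sqrt\alpha/16$, and so $P(0)\le2b_+\sqrt{\alpha/2}<\alpha/8$. Hence there is a fixed point $\bar x\in(0,\alpha/8)$. It satisfies
$$
\bar x=P(\bar x)\ge2b_-\big(\sqrt{\alpha/2}-\sqrt{\alpha/8}\big)=b_-\sqrt{\alpha/2}.
$$
Therefore $P'(\bar x)^2\le b_+^2/\bar x\le\sqrt2/16<1$. ∎

The condition $P(\alpha/2)=0$ will be arranged as follows.

**Lemma 3.** *Let $A$ and $B$ vary continuously along a parameter interval, with $n(\alpha/2)<k$ at one end and $n(\alpha/2)>k$ at the other. Then at some parameter $n(\alpha/2)=k$ and $P(\alpha/2)=0$.*

*Proof.* Extend $A$ by $A(z)=z+\alpha$ for $z>0$. Then $A^kB(\alpha/2)$ is continuous in the parameter. It is positive if $n(\alpha/2)<k$ and negative if $n(\alpha/2)>k$. Take a parameter at which it vanishes. ∎

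In both applications the fixed points of Lemma 2(ii) give periodic solutions with no threshold tangencies. By the implicit function theorem they persist, and remain stable, on an open parameter interval.

### B.3 Comparison with increasing maps

For the rest of this appendix $\kappa>1$. We choose $K$ large and then $N$ large. Implied constants do not depend on $K$, on $N$ or on the fractions considered. Only values of $\Delta$ with $f(0)=N+O(1)$ are relevant, and for these
$$
\varepsilon^2\asymp\Delta\asymp1/N=\lambda^D,\qquad \eta\,(D+K)\to0 .
$$

Put $\lambda_1=\lambda(1+\eta)<1$, $x_J=4\varepsilon^2$ and $J=[0,x_J]$. By (3),
$$
\lambda(1-\eta)-\varepsilon/\sqrt x\le f'(x)\le\lambda_1, \tag{7}
$$
and $f'\ge2\lambda/3$ on $[x_J,1]$. Integrating (3) also gives
$$
\tfrac13\lambda\,(x_J-x)\le f(x_J)-f(x)\le\lambda_1(x_J-x)\qquad(x\in J).
$$

We enclose $F$ between increasing maps, a device familiar from the theory of rotation intervals [21]. For $s\in[\lambda/3,\lambda_1]$, let $G_s$ be the lift obtained by replacing $f$ on $J$ by $f(x_J)-s(x_J-x)$. Each $G_s$ is of the type in B.1 and is $\lambda_1$-Lipschitz on $[0,1)$. It agrees with $F$ off $J+\mathbb Z$ and differs from $F$ by at most $x_J$.

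Write $G_-=G_{\lambda_1}$ and $G_+=G_{\lambda/3}$. If $\Theta$ is $F$ or any $G_s$, then $G_-^j\le\Theta^j\le G_+^j$ for all $j$.

The next lemma shows that the fold cannot close the gap during the first $D-K$ days. Put $\gamma_j=(1-\lambda)\lambda^{j-1}$.

**Lemma 4.** *Let each of $\Theta,\widetilde\Theta$ be $F$ or some $G_s$. If $x<0\le y$ and $1\le j\le D-K$, then $\widetilde\Theta^j(y)-\Theta^j(x)\ge0.9\gamma_j$.*

*Proof.* It suffices to bound $d_j=G_-^j(0)-\lim_{x\uparrow0}G_+^j(x)$. We have $d_j\le1$ and $d_1=\gamma_1(1+O(\varepsilon))$. The jumps of $F$ are positive, so integrating (7) gives, as long as $d_j>0$,
$$
d_{j+1}\ge\lambda(1-\eta)d_j-2\varepsilon\sqrt{d_j}-8\varepsilon^2 .
$$
If $d_j\ge\gamma_j/2$, the right-hand side is at least $\lambda d_j\big(1-\eta-O(\varepsilon/\sqrt{\gamma_j})\big)$. Summed over $j\le D-K$, these relative losses are at most $\eta D+O(\lambda^{K/2})$. This is small, and the lemma follows by induction. ∎

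### B.4 Proof of Theorem 2(a)

Apply Lemma 1 to $G=G_+$. On an open interval of $\Delta$ we have $|u_q+w_q-2m|<0.1\gamma_q$ and
$$
0.9\gamma_q\le w_q-u_q\le\lambda_1^{q-1}(w_1-u_1)\le1.1\gamma_q .
$$
So $w_q-m$ and $m-u_q$ both lie in $(0,0.6\gamma_q)$. By Lemma 4,
$$
F^q(x)\le m-0.3\gamma_q\quad(x<0),\qquad F^q(x)\ge m+0.3\gamma_q\quad(x\ge0).
$$
After $q$ days, every orbit therefore stays at least $0.3\gamma_q>x_J$ away from the integers, and is an orbit of $G$.

The increasing map $G^q-m$ sends $[0,1)$ into itself, so its orbits converge. The limits obtained here avoid the discontinuities. They are therefore periodic points with rate $m/q$ and multiplier in $(0,1)$.

Modulo one, $G^q-m$ has at most $q$ discontinuities and contracts each interval between them. It thus has at most $q$ fixed points, so the periodic orbit is unique. Its pattern is balanced because $G$ is increasing. ∎

### B.5 Proof of Theorem 2(b)

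Any rate of $F$ lies in $[\rho(G_-),\rho(G_+)]$, so by continuity it equals $\rho(G_s)$ for some $s$. We therefore suppose that some $G=G_s$ has rotation number $\rho\in(m/q,m'/q')$, and describe all orbits of $F$.

**Step 1: the orbits of the discontinuity.** Let $k_j=\lfloor j\rho\rfloor$. No fraction with denominator less than $q+q'$ lies in $(m/q,m'/q')$. Hence
$$
k_j<u_j<w_j<k_j+1\qquad(1\le j<q+q'). \tag{8}
$$
The numbers
$$
\alpha=u_q-m,\qquad W=w_q-m,\qquad \beta=m'-w_{q'}
$$
lie in $(0,1)$, and $W\ge\alpha+0.9\gamma_q$ by Lemma 4. We claim that
$$
\begin{aligned}
u_j&>k_j+W, & G^j(-\beta)&>k_j &&(1\le j<q),\\
w_j&\ge k_j+W, & G^j(W)&<k_j+1 &&(1\le j<q').
\end{aligned} \tag{9}
$$

For $j<q$, the fraction $(m-k_j)/(q-j)$ exceeds $m/q$ and hence exceeds $\rho$. So $w_{q-j}<m-k_j$, and applying $G^j$ gives $u_j>k_j+W$. This also gives the bound on $w_j$ for $j<q$. For $j=q$ that bound is an equality. For $j>q$ we have $(k_j-m)/(j-q)\le m/q$, so $w_{j-q}>k_j-m$, and we apply $G^q$.

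The right-hand column follows in the same way. The fraction $(k_j+m')/(j+q')$ is below $m'/q'$, hence below $\rho$. The fraction $(k_j+1+m)/(j+q)$ is above $m/q$, hence above $\rho$.

By (8) and (9), $G^q$ is $\lambda_1$-Lipschitz on $[-\beta,0)$ and $G^{q'}$ is $\lambda_1$-Lipschitz on $[0,W]$. Consequently,
$$
(\alpha-\lambda_1\beta)-(-\beta+\lambda_1\alpha)\le w_{q+q'}-u_{q+q'}\le\lambda_1^{q+q'-1},
$$
where the last inequality uses (8). Since $q+q'\ge D+K$, we obtain
$$
\alpha+\beta=O(\lambda^K\varepsilon^2). \tag{10}
$$

**Step 2: the two branches.** Put $\delta=0.4\gamma_q$. Then $W>2\delta$ and $\varepsilon^2/\delta=O(\lambda^K)$. By (7), on $[\delta,1)$ the slope of $f$ lies in $[\lambda_0,\lambda_1]$, where $\lambda_0=\lambda(1-\eta)-\varepsilon/\sqrt\delta$. For large $K$ and $N$, we have $\lambda_1^2\le\lambda_0^{7/4}$. Define
$$
A=F^q-m\ \text{ on }[-\delta,0),\qquad B=F^{q'}-m',\quad\widetilde B=G^{q'}-m'\ \text{ on }[0,\delta].
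$$

By (9) and induction, for $1\le j<q$ the $j$th image of $[-\delta,0)$ lies in $[u_j-\delta,u_j)\subset(k_j+\delta,k_j+1)$. Hence $A=G^q-m$, its slope lies in $[\lambda_0^q,\lambda_1^q]$, and it extends continuously by $A(0)=\alpha$.

Both $F$ and $G$ map $[0,\delta]$ into the interval $[f(x_J)-x_J,f(\delta)]$, which has length at most $\delta$. For $1\le j<q'$, the $(j-1)$th image of this interval lies in
$$
[w_j-x_J,\,G^j(\delta)]\subset(k_j+\delta,\,k_j+1).
$$
So on this interval $F^{q'-1}=G^{q'-1}$, with slope in $[\lambda_0^{q'-1},\lambda_1^{q'-1}]$. In particular, $B$ and $\widetilde B$ stay within $\lambda_1^{q'-1}\delta=O(\lambda^K\varepsilon^2)$ of $\widetilde B(0)=-\beta$. With (10), this gives
$$
\alpha,\ |B|,\ |\widetilde B|\le\varepsilon^2/16 .
$$
Thus $[0,\alpha]$ lies inside the fold, and (3) gives
$$
\tfrac15\lambda_0^{q'}\varepsilon\le-\sqrt x\,B'(x)\le\lambda_1^{q'}\varepsilon\qquad(0<x\le\alpha). \tag{11}
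$$

**Step 3: at most two return times.** Let $z$ be any value of $B$ or $\widetilde B$. We claim that
$$
z\le B(\delta)<\alpha,\qquad\text{and}\qquad A(z)\ge B(\delta)\ \text{ if }z<0. \tag{12}
$$
The first inequality holds because $F,G\le f(\delta)$ on $[0,\delta]$. The second follows from
$$
B(\delta)<G^{q'}(W)-m'=G^q(-\beta)-m<\alpha .
$$
For the third, write $z=\Theta^{q'}(x)-m'$ with $\Theta=F$ or $G$ and $x\in[0,\delta]$. Lemma 4 gives $\Theta^q(x)-m\ge\alpha+0.9\gamma_q>\delta$. Hence
$$
A(z)=\Theta^{q'}\big(\Theta^q(x)-m\big)-m'\ge G_-^{q'}(\delta)-m'=B(\delta).
$$
The last equality holds because the first $q'$ points of the orbit of $\delta$ avoid $J+\mathbb Z$.

Let $n_\delta$ be the number of applications of $A$ that make $B(\delta)$ non-negative. By (12), each such $z$ needs $n_\delta$ or $n_\delta+1$ applications, and then lies in $[0,\alpha)$. For $F$ and for $G$ respectively, this gives
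$$
n(x)\in\{n_\delta,n_\delta+1\},\qquad \rho_{n_\delta+1}\le\rho(G)\le\rho_{n_\delta}. \tag{13}
$$

Every orbit of $F$ enters $J+\mathbb Z$. Otherwise it would be an orbit of $G$, and its iterates under $G^q-m$ would tend to infinity. They would pass some integer $k$ from below and land in $[k,k+\alpha)\subset J+k$, a contradiction. Since $J\subset[0,\delta]$, every orbit is eventually described by the return map $P$ of B.2. A return with $n(x)=k$ takes $L_k=q'+kq$ days and advances the lift by $m'+km$.

**Step 4: the estimate on $P'$.** Suppose that $n=n(\alpha)\ge1$, and put $z_i=A^iB(\alpha)$. By (12),
$$
z_1-z_0\ge B(\delta)-B(\alpha)\ge\lambda_0^{q'-1}\big(f(\delta)-f(x_J)\big)\ge\tfrac12\lambda_0^{q'}\delta .
$$
Each application of $A$ multiplies this increment by at least $\lambda_0^q$. Since $z_{n-1}<0\le z_n$,
$$
\alpha=A(0)\ge z_n+\lambda_0^q|z_{n-1}|\ge\lambda_0^q(z_n-z_{n-1})\ge\tfrac12\lambda_0^{L_n}\delta . \tag{14}
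$$
Where $n(x)=n$, (11) and (14) give
$$
\sqrt{x/\alpha}\,|P'(x)|\le\varepsilon\sqrt{2/\delta}\,\big(\lambda_1/\sqrt{\lambda_0}\big)^{L_n}\le\tfrac14 .
$$
Lemma 2(i) now applies. Every pattern is eventually periodic, with rate $\rho_k$ for some $k\ge0$. A rate strictly below $m'/q'$ has $k\ge1$.

**Step 5: coexistence.** Fix $k\ge2$ and take $G=G_+$. Choose a closed interval of $\Delta$ along which $\rho(G)$ stays in $(m/q,m'/q')$ and runs from above $\rho_1$ to below $\rho_{k+1}$. The maps $A$ and $B$ vary continuously along it. By (13), $n(\alpha/2)\le1$ at the first end and $n(\alpha/2)>k$ at the second.

Lemma 3 gives a $\Delta$ with $P(\alpha/2)=0$ and $n(\alpha/2)=k$, so that $n=k+1$. By (11) we may take $b_-=\lambda_0^{L_k}\varepsilon/5$ and $b_+=\lambda_1^{L_k}\varepsilon$. Since $L_{k+1}\le\frac32L_k$, (14) gives
$$
\frac{b_+^2}{b_-\sqrt\alpha}\le5\varepsilon\sqrt{2/\delta}\,\big(\lambda_1^2/\lambda_0^{7/4}\big)^{L_k}\le\frac1{16}.
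$$
Lemma 2(ii) gives stable periodic solutions with rates $\rho_k$ and $\rho_{k+1}$. ∎

### B.6 Proof of Theorem 2(c)

Divide $[N,N+1]$ at the fractions with denominator at most $D+K$. Consecutive points $m/q<m'/q'$ are neighbours with $q+q'>D+K$. The interval between them has length $1/(qq')$, and each pair $(q,q')$ occurs at most once.

By (b), intervals with $q\le D-K$ contain only countably many rates. The remaining intervals have total length at most
$$
\sum_{D-K<q\le D+K}\ \sum_{q'\le D+K}\frac1{qq'}\le\frac{(2K+1)\big(1+\log(D+K)\big)}{D-K}.
$$
With $K$ fixed, this is $O(\log\log N/\log N)$. ∎

## Appendix C. Proof of Theorem 3

We find an unstable orbit of period two in the fold. We then tune $\Delta$ so that orbits escaping from it return very close to it, always on the same side.

For a large integer $N$, rescale by
$$
g(z)=\frac{f(\varepsilon^2z)-N}{\varepsilon^2},\qquad \nu=g(0),\qquad g_\nu(z)=\nu+\lambda(z-\sqrt z).
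$$
Extend $g$ continuously beyond $z=\varepsilon^{-2}$ with derivative $g_\nu'$. By (3),
$$
g=g_\nu+O\big(\eta(z+\sqrt z)\big),\qquad g'\le\lambda_1=\lambda(1+\eta),\qquad g'=g_\nu'\,(1+O(\eta)), \tag{15}
$$
where the last estimate is uniform outside any fixed neighbourhood of $z=\frac14$.

**Step 1: the orbit of period two.** Put $\nu_*=\lambda^2/(1+\lambda)^2<\lambda/4$. The number $g_\nu(\nu)=\sqrt\nu\,\big((1+\lambda)\sqrt\nu-\lambda\big)$ is negative for $0<\nu<\nu_*$ and vanishes at $\nu_*$. Also $g_\nu'(\nu_*)=(\lambda-1)/2<0$.

Let $T_\nu=g_\nu\circ g_\nu$. For $\nu$ near $\nu_*$ and small $z>0$, we have $T_\nu'\asymp z^{-1/2}$ and $-T_\nu''\asymp z^{-3/2}$. So there is a small $\bar z>0$ such that, for all these $\nu$, $T_\nu'$ is decreasing and at least $3$ on $(0,\bar z]$.

For $\nu$ slightly below $\nu_*$, it follows that $T_\nu$ has a unique fixed point $z_*(\nu)\in(0,\bar z/2)$. It tends to $0$ as $\nu\uparrow\nu_*$. Fix $\nu_1<\nu_2<\nu_*$ in this range with $z_*(\nu_1)>z_*(\nu_2)$.

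For each large $N$, choose a closed interval of $\Delta$ along which $\nu$ runs from $\nu_1$ to $\nu_2$, lying strictly between them in the interior. On this interval $\varepsilon^{-2}=N/(\sigma^2I)+O(1)$.

By (15), $T=g\circ g$ satisfies $T'=T_\nu'(1+O(\eta))\ge2$ on $(0,\bar z]$. It has a fixed point $\hat z=z_*(\nu)+O(\eta)$, which is continuous in $\Delta$. It maps $[0,\hat z)$ onto $[-b,\hat z)$, where $b=-T(0)$. Both $\hat z$ and $b$ lie between positive constants.

**Step 2: tuning the return.** Since $\nu<\nu_*<\lambda/4$, there is a constant $c_0>0$ such that $g<0$ on $[\frac14,\frac14+2c_0]$ and $g'\ge c$ on $[\frac14+c_0,\infty)$. Put $z_0=\hat z$, and let $z_j>\frac14+2c_0$ be the solution of $g(z_j)=z_{j-1}$. These points are continuous in $\Delta$.

For $z\ge\frac14$ we have $g(z)<\lambda_1z$, so $z_j\ge c\lambda_1^{-j}$. By (15),
$$
z_{j-1}=\lambda z_j\big(1+O(z_j^{-1/2}+\eta)\big). \tag{16}
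$$

Let $z_j^\nu$ be the corresponding points for $g_\nu$, starting from $z_*(\nu)$. They satisfy (16) with $\eta=0$, so $\Lambda(\nu)=\lim\lambda^jz_j^\nu$ exists and is positive. The inverse branch of $g_\nu$ used here has slope greater than $1/\lambda$ and decreases with $\nu$. Hence
$$
\Lambda(\nu_1)-\Lambda(\nu_2)\ge z_*(\nu_1)-z_*(\nu_2)>0 .
$$

Now let $N\to\infty$ with $p\asymp\log N$, so that $p\eta\to0$. For each fixed large $j$, we have $z_j-z_j^\nu\to0$, and (16) gives $\lambda^pz_p=\lambda^jz_j\big(1+O(\lambda_1^{j/2}+p\eta)\big)$. Therefore $\lambda^pz_p=\Lambda(\nu)+o(1)$.

Fix $\Lambda(\nu_2)<\Lambda_2<\Lambda_1<\Lambda(\nu_1)$. Consider the large integers $N$ such that, for some integer $p$,
$$
\Lambda_2\le\frac{\lambda^pN}{\sigma^2I}\le\Lambda_1 .
$$
They form a set of positive lower density. For such $N$, the difference $d=z_p-\varepsilon^{-2}$ is large and positive at $\nu=\nu_1$, and large and negative at $\nu=\nu_2$. So there is an open interval of $\Delta$ on which
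$$
\nu_1<\nu<\nu_2,\qquad \hat z/4<d<\hat z/2. \tag{17}
$$

**Step 3: the excursion.** Assume (17). A point $z\in Z=[-b,0)$ represents $x=1+\varepsilon^2z$ on the circle. Define
$$
E(z)=g^p(\varepsilon^{-2}+z),\qquad -b\le z\le d,
$$
so that $E(d)=\hat z$.

By induction, for $j<p$ the $j$th image of $\varepsilon^{-2}+[-b,d]$ has right endpoint $z_{p-j}$, has length $O(\lambda_1^j)$, and lies above $\frac14+c_0$. The last property holds because $z_{p-j}$ is large when $j<p/2$, and the length is small when $j\ge p/2$. For $z\in Z$ all the iterates lie in $(0,\varepsilon^{-2})$, so $E$ describes $p$ days of the model. Moreover $c^p\le E'\le\lambda_1^p$, and hence $E(Z)\subset(0,\hat z)$.

On the $j$th image, $\log g'$ varies by $O(\eta+\lambda_1^j/z_{p-j})=O(\eta+\lambda_1^p)$. The total variation in $\log E'$ is therefore $O(p\eta+p\lambda_1^p)=o(1)$, and
$$
\hat z-E(z)=E'(z)\,(d-z)\,(1+o(1))\qquad(z\in Z). \tag{18}
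$$

In particular $\hat z-E(z)\ge c^p\hat z/4$. Each application of $T$ at least doubles the distance from $\hat z$. So the orbit returns to $Z$ after $O(p)$ applications of $T$.

**Step 4: expansion.** Measure lengths on $[-b,\hat z)$ in the metric $|dz|/(\hat z-z)$. By (17) and (18), $E$ stretches this metric on $Z$ by the factor
$$
\frac{E'(z)(\hat z-z)}{\hat z-E(z)}=(1+o(1))\frac{\hat z-z}{d-z}\ge(1+o(1))\frac{\hat z+b}{\hat z/2+b}\ge1+c .
$$
Since $T_\nu'$ is decreasing, for $0<z<\hat z$ we have
$$
\hat z-T(z)=\int_z^{\hat z}T'\le(1+O(\eta))\,T'(z)(\hat z-z).
$$
So each application of $T$ stretches the metric by at least $1-O(\eta)$. There are $O(p)$ of them, and $p\eta\to0$. The return map to $Z$ therefore stretches the metric by at least $1+c/2$.

Let $X$ consist of $Z$ and its images under the day map up to the return, in the original coordinate $x$. The return time is bounded, so $X$ is a finite union of intervals, and it is mapped into itself. It avoids a neighbourhood of $z=\frac14$, so $|f'|$ is bounded below on it. On $Z$ the metric is equivalent to ordinary length. Hence a sufficiently high iterate of the day map has derivative at least $2$ in modulus throughout $X$. By construction, $\lfloor f\rfloor\in\{N-1,N\}$ on $X$.

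All the estimates, including those of Appendix A, are locally uniform in $\mu,\chi_s,\chi_w,a,H_0^+$. The quantities in the strict inequalities (17) depend continuously on these parameters and on $\Delta$. Steps 3 and 4 therefore remain valid under small changes of all of them. ∎

## Appendix D. Proof of Theorem 4

Here time is in hours, $\omega=\pi/12$ and $19\le\chi\le20$. Every numerical inequality below is a direct evaluation of elementary functions. Put
$$
h(t)=\chi v_s=15.5+2.9(\cos\omega t-\omega\chi\sin\omega t),
$$
so that $\chi v_w=\mu-h$. The oscillating part of $h$ has amplitude less than $15.46$, so $h>0$. Also $h(0)=18.4$, $h(14.1)<21$ and $h(14.4)>21.6$. Hence (H) holds, the grazing time $t_g$ lies in $(14.1,14.4)$, and $h<\mu$ on $[0,t_g)$.

We use the exact reduction of Appendix A, which does not need $\Delta$ to be small. The level is now
$$
y=M-e^{(t-t_g)/\chi}(\mu-H),\qquad M=\mu-H^+(t_g)\in(8.19,8.33).
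$$
A sleep from time $t$ to time $s$ satisfies $e^{t/\chi}H^+(t)=e^{s/\chi}H^-(s)$. Differentiating this relation and the two levels gives
$$
\frac{d(\text{level after})}{d(\text{level before})}=\frac{h(t)}{\mu-h(t)}\cdot\frac{\mu+1-h(s)}{h(s)-1}. \tag{19}
$$

**The nap reverses order.** Consider the sleep that begins at $t_g$. While it lasts and $t\le15.5$, we have $12.02<H<13.16$ and $0.396<\dot H^+<0.603$. So $H-H^-$ falls from $1$ at a speed between $0.99$ and $1.31$. The sleep ends at a time $s_0$ with $0.76<s_0-t_g<1.02$, and thus $s_0\in(14.86,15.42)$.

On this interval $h>23>\mu+1$, so (19) is negative for onsets just before $t_g$. For an onset at a small level $y>0$, we have $\mu-h(t)\asymp\sqrt y$. The level $B(y)$ after such a nap therefore satisfies, uniformly in $\chi$,
$$
B(y)\le-c,\qquad -B'(y)\asymp y^{-1/2}. \tag{20}
$$

Since $h>0$, a sleep that begins earlier follows a lower trajectory. So every sleep of the day ends by time $s_0$, at a level of at least $-e^{1.02/19}>-1.1$. After a transient, the last sleep of each day thus ends at a level in $[-1.1,0)$.

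**The main sleep preserves order.** Start awake at a level $y\in[-1.1,0]$. For $y=0$, continue through the tangency without switching. The next onset, at time $24+t$, solves
$$
(M-y)\,e^{-(24+t-t_g)/\chi}=5.85-2.9\cos\omega t . \tag{21}
$$
At $t=3.4$ the left side exceeds $4.06$ and the right side is less than $4.03$. At $t=4.5$ the left side is less than $4.67$ and the right side exceeds $4.74$. So $3.4<t<4.5$, and there $0<h(t)<6.2$.

The sleep trajectory that follows lies above $17.32\,e^{-(s-3.4)/\chi}$ and below $16.61\,e^{-(s-4.5)/\chi}$, where $s$ is the time of day. At $s=12$ the upper bound is less than $11.42<H^-(12)$.

The lower bound exceeds $H^-$ on $[3.4,10.5]$. It suffices to check this for $\chi=19$. The only local maximum of $e^{s/19}H^-(s)$ in that range lies in $(6,6.5)$, because $h(6)>1>h(6.5)$. There the bound exceeds $14.7$, while $H^-\le14.5$. At $s=10.5$ it exceeds $11.9$, while $H^-<11.83$. At $s=3.4$ the inequality is clear.

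The sleep therefore ends at a time $s\in(10.5,12)$, where $6.7<h(s)<13$. Let $A(y)$ be the level at that time, measured relative to the new day. Then $A$ is smooth in $(y,\chi)$, and (19) gives
$$
0<A'\le e^{-1.2}\cdot\frac{6.2}{15.15}\cdot\frac{15.65}{5.7}<\frac12 . \tag{22}
$$
A nap follows on the same day exactly when $A(y)\ge0$.

**The number $\alpha=A(0)$ changes sign.** Let $\chi=19$ and $y=0$. At $t=3.65$ the left side of (21) is less than $4.15$ and the right side exceeds $4.17$. So $t<3.65$. Since
$$
H^+(3.65)\,e^{-7.35/19}<11.67<H^-(11),
$$
we have $s<11$. The level of the lower threshold decreases on $[10.5,12]$, so $\alpha$ exceeds the level of the wake trajectory through $(11,H^-(11))$. At time $14.3$ that trajectory has $\mu-H<8.12<\mu-H^+(14.3)$. It lies above the upper threshold there, so its level is positive. Thus $\alpha>0$.

Let $\chi=20$. Then $h(14.3)>21.7$, so $t_g<14.3$. Since $17.32\,e^{-7.9/20}>11.66>H^-(11.3)$, we have $s>11.3$. Using $\mu-H^-(11.3)>9.70$, we obtain
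$$
\alpha<8.33-9.70\,e^{-0.15}<0 .
$$

**Lemma 2 applies for small $\alpha>0$.** In this case every nap begins at a level in $[0,\alpha)$ and, by (20), is the last sleep of its day. The map $P$ of B.2, with $\delta=1.1$, takes one nap to the next, and $n(x)$ is the number of days between them.

By (22), $A(z)\ge z/2$. By (20), $B(\alpha)\le-c$ and $B(0)-B(\alpha)=O(\sqrt\alpha)$. So $A(B(\alpha))\ge B(0)$, which gives $n(0)\ge n(\alpha)-1$.

Next, put $z_i=A^iB(x)$ for $0\le i\le k=n(x)$. The first increment $z_1-z_0$ is of order one, and each increment is at most half the previous one. The last lies between $\alpha$ and $\alpha/\min A'$, as in (14). By the mean value theorem, the ratio of consecutive increments is $A'(z_i)e^{O(2^{-i})}$. Hence $(A^k)'(z_0)\asymp\alpha$, and
$$
\sqrt x\,|P'(x)|\asymp\alpha ,
$$
uniformly in $\chi$. For small $\alpha$ this gives both derivative conditions of Lemma 2, with $b_\pm\asymp\alpha$.

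**Proof of (a).** Suppose that a solution has a rate in $(1,1+1/n_0)$. It naps infinitely often, so $\alpha>0$. It also has $n_0$ consecutive days without a nap. During these days the increments of the level are at least $\alpha$ and shrink by at least half each day. Thus $\alpha\le1.1\cdot2^{1-n_0}$.

For large $n_0$, Lemma 2(i) therefore applies, and the rate equals $1+1/k$ for some integer $k$.

**Proof of (b).** Let $\chi_*\in(19,20)$ be the least zero of $\alpha$. As $\chi\uparrow\chi_*$, the number $\alpha$ is positive and tends to zero. Also $n(\alpha/2)\to\infty$, because at $\chi_*$ the orbit of $B(0)$ under $A$ remains negative.

For every large $n$, Lemma 3 therefore gives a $\chi$ at which $\alpha$ is small, $n(\alpha/2)=n$ and $P(\alpha/2)=0$. Lemma 2(ii) then gives stable periodic solutions with a nap every $n$ days and every $n+1$ days. Both persist on an open interval of $\chi$. ∎
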